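# Nonparametric Iterative Machine Teaching Beyond the Stability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In Nonparametric Iterative Machine Teaching (NIMT), a teacher feeds correctly labelled examples to a kernel learner that runs functional gradient descent. Existing guarantees require a small learning rate $\eta$ and use $O(\delta^{-2})$ examples to reach uniform error $\delta$. We determine how far both can be improved for the Gaussian kernel and the square loss, on any convex body of dimension at least two. For $\eta\ge2$, no example can reduce the learner's distance to the target in the kernel norm, and greedy teaching fails. Nevertheless, every target in the kernel space can be taught to any uniform accuracy if and only if
$$\eta<\eta^*=\frac{2}{1-\sqrt{1-\kappa^2}},$$
where $\kappa$ is the minimum of the kernel on the domain. Below this threshold, the worst-case iterative teaching dimension is
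$$\frac1\delta+\frac{|2-\eta|}{\eta\,\delta^2}$$
up to logarithmic factors. Thus the known exponent is optimal at every fixed rate below $\eta^*$ except $\eta=2$, where the choice of inputs alone gives a quadratic speedup.

## 1 Introduction

Machine teaching asks how few examples suffice to bring a learner to a model known to the teacher (Zhu, 2015). In its iterative form, the learner takes one gradient step per example, and the number of steps is the *iterative teaching dimension* (ITD) (Liu et al., 2017).

Zhang et al. (2023a) extended this problem to targets in a reproducing kernel Hilbert space (RKHS). Their Greedy Functional Teaching (GFT) presents the input at which the learner's error is largest, together with its correct label. For the loss $\frac12(f(x)-f^*(x))^2$ and a normalized kernel, their analysis assumes $\eta\le1/2$. It gives an ITD of order $1/(\eta\epsilon)$, where $\epsilon=\delta^2$ bounds the squared pointwise error.

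A short argument extends such a bound to all $\eta<2$, and there it seems to end. At $\eta=2$ every update reflects the error, and for $\eta>2$ every nontrivial update increases its RKHS norm. A finite-dimensional learner with such a rate cannot be taught. *Can a nonparametric one be taught, and at what cost?*

It can. The teacher cannot remove the norm of the error, but it can move that norm into a function which is small everywhere on the domain. For the Gaussian kernel, which is the kernel in the experiments of Zhang et al., we obtain the following picture.

| Learning rate | GFT | Optimal teacher, worst case |
|---|---|---|
| fixed $\eta<2$ | $O(\delta^{-2})$ | $\tilde\Theta(\delta^{-2})$ |
| $\eta=2$ | never reduces the error | $\tilde\Theta(\delta^{-1})$ |
| fixed $\eta\in(2,\eta^*)$ | diverges | $\tilde\Theta(\delta^{-2})$ |
| $\eta\ge\eta^*$ | diverges | $\infty$ |

On the unit square with unit bandwidth, for example, $\eta^*\approx28.5$. Our contributions are the following.

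- We construct a teacher, Dipole Functional Teaching (DFT), that succeeds at every learning rate below $\eta^*$ using only correct labels (Section 4.2 and Theorem 9). The guarantee concerns the learner's actual iterate, with no averaging.
- We prove lower bounds for all teachers that match DFT up to logarithms, uniformly across the transition at $\eta=2$ (Theorem 11). In particular, a stable learner with $\eta=2-\delta$ has ITD $\tilde\Theta(1/\delta)$, and no constant learning rate does better.
- We show that $\eta^*$ is exact. At and above it there is a target on which every teaching sequence diverges exponentially (Theorem 12).

## 2 Related Work

**Machine teaching.** NIMT has been extended to multiple learners, implicit neural representations and attention models (Zhang et al., 2023b; 2024; 2026). The last of these still assumes the original bound on the learning rate. For parametric learners, Lessard et al. (2019) treat teaching as time-optimal control and show that planning can beat greedy selection. Liu et al. (2021) accelerate teaching by synthesizing labels. Our teacher also plans, but it may choose only the inputs.

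**Relaxation methods.** The learner's update is a relaxed Kaczmarz step or, in terms of kernel coefficients, a step of successive over-relaxation (SOR). For finite systems, SOR requires $0<\eta<2$ (Kahan, 1958). Young (1954) obtained a square-root speedup for consistently ordered matrices. His optimal parameter for a $2\times2$ system with off-diagonal entry $\kappa$ is the smaller root of $\kappa^2\eta^2=4(\eta-1)$, and our $\eta^*$ is the larger root.

Recent regret and last-iterate bounds also concern stable step sizes (Jeong et al., 2025; Attia et al., 2025; Dereziński & Dong, 2026; Schliserman & Koren, 2026). Steinerberger (2021) and Shao (2024) use reflections, $\eta=2$, and recover the solution by averaging iterates. Other benefits of large steps come from changing curvature (Wu et al., 2024) or from step-size schedules (Altschuler & Parrilo, 2025). Here the loss is quadratic and the rate is constant. We know of no earlier teaching guarantee for this learner with $\eta\ge2$.

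**Borrowed ideas.** The slow rotation in DFT is modelled on Grover's (1996) search algorithm. Our $1/\delta$ lower bound is the hybrid argument of Bennett et al. (1997). The $1/\delta^2$ lower bound uses the usual squared-distance potential for gradient descent (Cesa-Bianchi et al., 1996). For unstable learners, we run both arguments backward in time. DFT follows a guide trajectory in the manner of Krasovskii & Subbotin (1988), correcting deviations by matching pursuit (Mallat & Zhang, 1993). Lemma 5 quantifies the classical trace argument that the canonical commutation relation has no finite-dimensional solution.

## 3 Notations

Let $\mathcal X\subset\mathbb R^n$, $n\ge2$, be compact and convex with nonempty interior. Let $K(x,x')=K_x(x')=e^{-|x-x'|^2/2}$; other bandwidths follow by rescaling $\mathcal X$. Put
$$\kappa=\min_{x,x'\in\mathcal X}K(x,x'),\qquad \eta^*=\frac2{1-\sqrt{1-\kappa^2}} .$$

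The RKHS $\mathcal H$ has inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $\|p\|_\infty$ for the supremum norm on $\mathcal X$ and $\|p\|_2$ for the $L^2$ norm under the uniform probability measure $\mu$ on $\mathcal X$. We also use $\|p\|_{C^2}=\sup_{\mathcal X}\max\{|p|,|\nabla p|,|\nabla^2p|_{\rm op}\}$. The derivatives of $x\mapsto K_x$ of orders $0,1,2$ in a unit direction have norms $1,1,\sqrt3$. Hence
$$\|p\|_2\le\|p\|_\infty\le\|p\|,\qquad \|p\|_{C^2}\le2\|p\| .$$

The embedding $\mathcal H\to L^2(\mu)$ is compact and injective. Every closed subspace of finite codimension therefore has an orthonormal basis $(u_k)$ that is also orthogonal in $L^2(\mu)$. We call the $u_k$ its *modes* and the numbers $\sigma_k=\|u_k\|_2\downarrow0$ its *singular values*.

Fix $\bar\eta\in(2,\eta^*)$. Constants $C$, and those in $O(\cdot)$, depend only on $\mathcal X$ and $\bar\eta$ and may change between occurrences. The accuracy $\delta$ is always sufficiently small in terms of the same data. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide a factor $L^C$, where $L=\log(1/\delta)$.

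Since $\bar\eta<\eta^*$, we can fix interior points $y_1,y_2$ with
$$\sqrt{1-K(y_1,y_2)^2}>1-2/\bar\eta .\tag{1}$$
Let $2c_0>0$ be the distance from the segment $[y_1,y_2]$ to $\partial\mathcal X$. A *base point* is a point of $\mathcal X$ at distance at least $c_0$ from $\partial\mathcal X$.

**Definition 1 (Dipole decomposition).** Translate a chosen base point to the origin and write $g=K_0$, so that $\kappa\le g\le1$ on $\mathcal X$. The *dipole* with moment $a\in\mathbb R^n$ is $\phi_a(x)=(a\cdot x)g(x)$. It has norm $|a|$, and we write $\hat a=a/|a|$. Let
$$\mathcal W=\{p\in\mathcal H:\ p(0)=0,\ \nabla p(0)=0\}.$$
Every $r\in\mathcal H$ has the orthogonal decomposition $r=r(0)K_0+\phi_{\nabla r(0)}+w$ with $w\in\mathcal W$. In particular, $K_x/g(x)=K_0+\phi_x+k_x$ defines $k_x\in\mathcal W$.

In an expression $\phi_a+w$ we always mean $w\in\mathcal W$. For $v\in\mathcal W$, put
$$[v]=\sup\{\langle v,p\rangle:\ p\in\mathcal W,\ \|p\|_{C^2}\le1\},$$
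so that $\|v\|\le2[v]$. For $p\in\mathcal W$ we have $\langle k_x,p\rangle=p(x)/g(x)$, and Taylor's theorem gives
$$[k_x]\le C|x|^2,\qquad [k_x-k_y]\le C|x-y| .\tag{2}$$

## 4 Teaching at Every Learning Rate

We first fix the learner and record what greedy teaching can do. We then construct DFT, and finally determine the ITD. All longer proofs are in the appendix.

### 4.1 Teaching settings

The initial model $f^0$ and the target $f^*$ lie in $\mathcal H$. Given an example $(x_t,f^*(x_t))$, the learner takes a functional gradient step of size $\eta$ on $\frac12(f(x_t)-f^*(x_t))^2$. The residual $r_t=f^t-f^*$ then obeys
$$r_{t+1}=S_{x_t}r_t,\qquad S_xr=r-\eta\,r(x)K_x .$$
With $\gamma=(2-\eta)/\eta$, expanding the square gives
$$\|S_xr\|^2=\|r\|^2-\gamma\,(\eta\,r(x))^2 .\tag{3}$$
The teacher knows $\eta$ and the residual, and may choose any input in $\mathcal X$.

**Definition 2.** $\mathrm{ITD}_\eta(r_0;\delta)$ is the least $T$ for which some inputs $x_0,\dots,x_{T-1}$ give $\|r_T\|_\infty\le\delta$, and is $\infty$ if there is no such $T$. We put $\mathrm{ITD}_\eta(\delta)=\sup_{\|r_0\|\le1}\mathrm{ITD}_\eta(r_0;\delta)$.

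This is the criterion in the convergence theorem for GFT of Zhang et al. (2023a), whose discrepancy at the greedy input equals $\|r_t\|_\infty^2$ for this loss.

**Proposition 3.** *For $\eta<2$, GFT reaches error $\delta$ within $\|r_0\|^2/(\eta(2-\eta)\delta^2)$ steps. For $\eta\ge2$, GFT satisfies $\|r_{t+1}\|_\infty\ge(\eta-1)\|r_t\|_\infty$.*

The first claim follows by summing (3), and the second from $r_{t+1}(x_t)=(1-\eta)r_t(x_t)$.

For $\eta\ge2$, no teacher can succeed if the available kernels span a finite-dimensional space $E$, as they do for a finite pool. Indeed, the projection of $r_t$ onto $E$ has nondecreasing norm, and the largest error on the available inputs is an equivalent norm on $E$. Teaching in this regime must therefore use infinitely many dimensions.

### 4.2 Dipole functional teaching

We need two facts about the Gaussian kernel. The first says that derivatives cost only logarithmic factors. The second provides a mode at nearly every scale.

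**Lemma 4.** *For $p\in\mathcal H$ and $0<\tau\le1/2$,*
$$\|p\|_{C^2}\le C\log^{n+4}(1/\tau)\,\big(\|p\|_2+\tau\|p\|\big).$$

**Lemma 5.** *For all sufficiently small $s>0$, every closed subspace of $\mathcal H$ of codimension at most $n+1$ has a singular value in $[\,s/\log^C(1/s),\,s\,]$.*

From now on, set
$$D=L^{n+5},\qquad \varepsilon=D^{-4},\qquad R=D^{11},\qquad \tau=\delta^5 .$$
Lemma 4 then gives
$$\|p\|_{C^2}\le D\max\{\|p\|_2,\ \tau\|p\|\}.\tag{4}$$

An example at $x$ adds $c\,(K_0+\phi_x+k_x)$ to the residual, where $c=-\eta g(x)r(x)$. We call $c$ the *weight* of the example. If $r$ is close to a dipole $\phi_a$, it changes sign near the hyperplane $a^\perp$. By moving the input slightly across this hyperplane, the teacher can obtain any small weight with a correct label. DFT thus works mostly where the learner is almost right, in contrast to GFT.

**Lemma 6 (Prescribed weights).** *Let $\eta\ge1$, $a\ne0$, $\alpha>0$ and $|\hat a\cdot y|\le\alpha$. Write $I_y=\{y+\ell\hat a:\ |\ell|\le3\alpha/\kappa^2\}$.*

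*(a) If $I_y\subset\mathcal X$ and $|r-\phi_a|\le\alpha|a|$ on $I_y$, then every $c$ with $|c|\le\alpha|a|$ is the weight of an example in $I_y$.*

*(b) Let $r=\phi_a+w$. Suppose that $I_y\cup I_0\subset\mathcal X$, that $|w|\le\alpha|a|/2$ on this set, and that $|c|\le\kappa\alpha|a|/2$. Then there is an example $x=y+\ell\hat a\in I_y$ of weight $c$, followed by an example $x'=\ell'\hat a\in I_0$ of weight $-c$. Together they preserve $r(0)=0$, act by*
$$a\mapsto a+cy+c(\ell-\ell')\hat a,\qquad w\mapsto w+c(k_x-k_{x'}),\tag{5}$$
*and change $\|r\|^2$ by at most $2|\gamma|c^2/\kappa^2$.*

We call the two examples in (b) a *pair at $y$ of weight $c$*. Pairs near the origin turn the dipole while barely affecting $w$. The teacher can therefore turn $a^\perp$ until it passes through a chosen point $y$, and then add a multiple of $k_y$. The motion in (5) is linear in the weight, whereas the change of $\|r\|^2$ is quadratic. Using many light pairs thus suppresses the instability.

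**Lemma 7 (Synthesis).** *Let $\eta\ge1$, let $\rho>0$ be sufficiently small, and let $0<h\le\rho^4$. Suppose $r=\phi_a+w$ with $a\neq0$ and $\|w\|_{C^2}\le\rho|a|$. For any $y\in(1-\sqrt\rho)\mathcal X$ and $|c|\le\rho|a|$, at most $C/(h\rho^2)$ examples turn $r$ into $r'=\phi_{a'}+w'$ with*
$$[w'-w-ck_y]\le C\rho^2|a|,\qquad \big|\|r'\|^2-\|r\|^2\big|\le C|\gamma|h\rho^{-2}|a|^2 .$$

To begin, the teacher must create a dominant dipole. This is the only step that needs $\eta<\eta^*$.

**Lemma 8 (Dipole creation).** *There is $\beta\in(0,1)$ with $1/\beta=\tilde O(1)$ such that the following holds for $2-\beta\le\eta\le\bar\eta$. If $\|r_0\|\le1$ and $\|r_0\|_\infty>\delta$, then $\tilde O(1)$ examples produce, for some base point, a residual*
$$r=\phi_a+w,\qquad a\ne0,\qquad \|w\|_{C^2}\le C\varepsilon^2|a|,\qquad \|r\|\le R .$$

DFT now steers $w$ along a guide $z(s)$. The guide first empties the modes with large singular values. Since $\|r\|$ is roughly conserved, their energy passes into the dipole. The guide then fills a single mode whose values are far below $\delta$, which drains the dipole. Deviations from the guide are measured by the seminorm
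$$|v|_*^2=\sum_{k:\ \sigma_k\ge\tau}\sigma_k^{-2}\langle v,u_k\rangle^2 ,$$
where $u_k$ and $\sigma_k$ are the modes and singular values of $\mathcal W$.

**Algorithm 1: Dipole Functional Teaching**

*Input:* a residual with $\|r_0\|\le1$ and $\|r_0\|_\infty>\delta$, and a rate $\eta\le\bar\eta$.

1. If $\eta<2-\beta$, run GFT and stop. Otherwise apply Lemma 8 to obtain $r=\phi_a+w$.
2. By Lemma 5, choose a mode $u_-$ of $\mathcal W$ whose singular value $\sigma$ satisfies $\sigma\le\delta\varepsilon^2/R$ and $\sigma=\tilde\Omega(\delta)$. Set
$$\lambda=\varepsilon^2\sigma,\qquad \rho=5\varepsilon,\qquad 1/h=\rho^{-4}+|\gamma|/(\lambda\rho^3).$$
3. Write $w=z^\circ+s_0u_+$. Here $z^\circ$ is the component in the modes with singular values below $\sigma$, $u_+$ is a unit vector in the span of the other modes, and $s_0\ge0$. Define $z(s)=z^\circ+su_+$ for $s\ge0$ and $z(s)=z^\circ+su_-$ for $s<0$. Set $s=s_0$.
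4. While the current residual $r=\phi_a+w$ has $B:=(\|r\|^2-\|z(s)\|^2)^{1/2}>\delta/2$, perform one *round*:
   - Choose $y\in(1-\sqrt\rho)\mathcal X$ and $|c|\le\rho|a|$ to minimize $|z(s)-w-ck_y|_*$.
   - Give the examples of Lemma 7 for $(y,c)$.
   - Replace $s$ by $s-\lambda B$, using the value of $B$ from the start of the round.

### 4.3 Analysis of iterative teaching dimension

**Upper bound.** The point $(s,B)$ turns through an angle of order $\lambda$ per round, so DFT ends after $\tilde O(1/\delta)$ rounds. Each round uses $\tilde O(1+|\gamma|/\delta)$ examples.

**Theorem 9 (Convergence for DFT).** *Uniformly in $0<\eta\le\bar\eta$, Algorithm 1 is well defined and reaches $\|r\|_\infty\le\delta$ with $\tilde O(\delta^{-1}+|\gamma|\delta^{-2})$ examples.*

**Lower bounds.** A stable learner moves slowly away from a residual with small values. An unstable learner is a stable one run backward, so it can only move slowly toward such a residual.

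**Lemma 10.** *Consider any kernel with $K(x,x)=1$ and any teaching sequence of length $T$. Put $M=\|r_0\|_\infty$ if $\eta<2$, and $M=\|r_T\|_\infty$ if $\eta\ge2$. Then*
$$\|r_0-r_T\|\le2TM,\qquad |\gamma|\,\|r_0-r_T\|^2\le TM^2 .$$

**Theorem 11 (Lower bounds).** *(a) For any kernel with $K(x,x)=1$, any $\eta\ge2$ and every $r_0$ with $\|r_0\|_\infty\ge2\delta$,*
$$\mathrm{ITD}_\eta(r_0;\delta)\ge\max\left\{\frac{\|r_0\|_\infty}{4\delta},\ \frac{|\gamma|\,\|r_0\|_\infty^2}{4\delta^2}\right\}.$$
*(b) For the Gaussian kernel, $\mathrm{ITD}_\eta(\delta)=\tilde\Omega(\delta^{-1}+|\gamma|\delta^{-2})$ uniformly in $\eta>0$.*

At very large rates, the residual can be trapped in a cone of functions without zeros.

**Theorem 12 (Critical rate).** *Consider any kernel with $K(x,x)=1$ and $K\ge\kappa$, where $0<\kappa<1$. If $\eta\ge2/(1-\sqrt{1-\kappa^2})$ and $r_0=K_x$, then every teaching sequence satisfies $\|r_t\|_\infty\ge(\eta-1)^{t/2}/\sqrt2$ for all $t$.*

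Together, these theorems give the main result.

**Corollary 13.** *For the Gaussian kernel on $\mathcal X$, every target in $\mathcal H$ can be taught to every uniform accuracy if and only if $\eta<\eta^*$. For each $\bar\eta\in(2,\eta^*)$, uniformly in $0<\eta\le\bar\eta$,*
$$\mathrm{ITD}_\eta(\delta)=\tilde\Theta\left(\frac1\delta+\frac{|2-\eta|}{\eta\,\delta^2}\right).$$
*For $2\le\eta\le\bar\eta$, every fixed $r_0\neq0$ has an ITD of this same order as $\delta\to0$.*

## 5 Concluding Remarks

For the Gaussian learner with square loss, the range of learning rates in NIMT extends from $\eta\le1/2$ to exactly $\eta<\eta^*$. In terms of the squared error $\epsilon$, the ITD improves from order $1/\epsilon$ to order $1/\sqrt\epsilon$, up to logarithms, when $\eta$ is within $\sqrt\epsilon$ of 2.

These results concern uniform error. By (3), convergence in the RKHS norm is impossible for $\eta\ge2$. DFT knows the learning rate and chooses real-valued inputs exactly, and its logarithmic factors are large, so we make no claim of practical speed. The upper bound leaves open the case $n=1$, where a dipole cannot be turned, as well as other kernels and losses.

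## Appendix: Detailed Proofs

### Proof of Lemma 4

We use two published facts.

- The functions $e^{-|x|^2/2}x^\nu/\sqrt{\nu!}$, over all multi-indices $\nu$, form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006).
- A polynomial $q$ of degree at most $m$ satisfies $\|\nabla q\|_\infty\le4m^2\|q\|_\infty/\omega_{\mathcal X}$, where $\omega_{\mathcal X}$ is the minimal width of $\mathcal X$ (Wilhelmsen, 1974).

Applying the second fact twice gives $\|q\|_{C^2}\le Cm^4\|q\|_\infty$. It also shows that $|q|\ge\|q\|_\infty/2$ on the copy of $\mathcal X$ shrunk by a factor $1/(Cm^2)$ about a maximizer of $|q|$. Hence $\|q\|_\infty\le Cm^n\|q\|_2$.

Truncate the basis expansion of $p$ at degree $m$, writing $p=e^{-|x|^2/2}q+p'$. By Cauchy–Schwarz,
$$\|p'\|_{C^2}\le\|p\|\Big(\sum_{j>m}C^j/j!\Big)^{1/2}\le\tau\|p\|$$
for $m=\lceil C\log(1/\tau)\rceil$. The Gaussian factor is smooth and bounded below on $\mathcal X$. Therefore
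$$\|p-p'\|_{C^2}\le Cm^{n+4}\|p-p'\|_2\le Cm^{n+4}(\|p\|_2+\tau\|p\|).$$
Adding the two bounds proves the lemma. ∎

### Proof of Lemma 5

In this proof, $u_j$ and $\sigma_j$ are the modes and singular values of $\mathcal H$ itself, so that $u_j=\sigma_j^{-2}\int u_j(x)K_x\,d\mu(x)$. Writing $x_1$ for the first coordinate of $x$, define
$$v_j^-=\sigma_j^{-2}\int u_j(x)\,x_1K_x\,d\mu(x),\qquad v_j^+=\sigma_j^{-2}\int u_j(x)\,(\partial_{x_1}+x_1)K_x\,d\mu(x).$$
The Gaussian kernel satisfies
$$(\partial_{x_1}+x_1)K(x,x')=x_1'K(x,x'),$$
$$(\partial_{x'_1}+x'_1)(\partial_{x_1}+x_1)K(x,x')=(1+x_1x_1')K(x,x').$$
Consequently $\langle v_j^+,u_i\rangle=\langle u_j,v_i^-\rangle$ and $\|v_j^+\|^2=1+\|v_j^-\|^2$.

Let $P$ project onto the span of $u_1,\dots,u_k$. The first identity gives $\sum_{j\le k}\|Pv_j^+\|^2=\sum_{j\le k}\|Pv_j^-\|^2$. With the second, this yields $\sum_{j\le k}\|(I-P)v_j^+\|^2\ge k$. So there are $j\le k$ and a unit vector $p$ with $Pp=0$ and $\langle v_j^+,p\rangle\ge1$. Since $\|p\|_2\le\sigma_{k+1}$, Lemma 4 gives, for large $k$,
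$$1\le\sigma_j^{-1}\|\partial_1p+x_1p\|_2\le C\,\frac{\sigma_{k+1}}{\sigma_k}\log^{n+4}\frac1{\sigma_{k+1}} .$$
For large $k$ this implies $\log(1/\sigma_{k+1})\le2\log(1/\sigma_k)$, and hence $\sigma_{k+1}\ge\sigma_k/(C\log^{n+4}(1/\sigma_k))$.

Let $k$ be the last index with $\sigma_k>s$. By the min–max principle, the $(k+1)$-st singular value of the subspace lies in $[\sigma_{k+n+2},\sigma_{k+1}]$. Applying the last estimate $n+2$ times finishes the proof. ∎

### Proof of Lemma 6

(a) At the two endpoints $x=y\pm3\alpha\kappa^{-2}\hat a$ of $I_y$,
$$\pm g(x)r(x)\ge\kappa^2(3\kappa^{-2}-1)\alpha|a|-\alpha|a|\ge\alpha|a| .$$
Since $\eta\ge1$, the intermediate value theorem gives the claim.

(b) Part (a) supplies the first example. It changes $r$ uniformly by at most $|c|/\kappa\le\alpha|a|/2$. So (a) applies again, on $I_0$ and with the same $a$. Formula (5) follows from Definition 1, and the bound on the change of $\|r\|^2$ from (3). ∎

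### Proof of Lemma 7

The updates are linear in $r$, so assume that initially $|a|=1$. Put $d=\rho^2$, so that $h\le d^2$.

*Turning.* Since $n\ge2$, there is a unit vector $\nu\perp y$ at an angle at most $\pi/2$ from $a$. While the angle between the current $a$ and $\nu$ exceeds $d$, let $\omega$ be the unit vector in their span with $\omega\perp a$ and $\omega\cdot\nu>0$. Apply a pair at $d\omega$ of weight $h$, with $\alpha=8d^2/\kappa$.

This is allowed as long as $1/2\le|a|\le2$ and $\|w\|_{C^2}\le1$. Indeed, both segments lie in the ball of radius $2d$ about $0$, where $|w|\le2d^2\le\alpha|a|/2$. Also $h\le\kappa\alpha|a|/2$.

By (5), the pair changes $a$ by $hd\,\omega+O(hd^2)\hat a$. It therefore reduces the angle by an amount between $hd/3$ and $3hd$, and changes $|a|$ by $O(hd^2)$. By (2), it changes $w$ by $O(hd^2)$ in $[\cdot]$. Over at most $5/(hd)$ pairs, the changes in $|a|$ and $w$ total $O(d)$. Hence the conditions above persist, and turning ends within that many pairs. At its end,
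$$|a|=1+O(d),\qquad \|w\|_{C^2}\le2\rho,\qquad |a\cdot y|\le Cd .$$

*Depositing.* Apply $m=\lceil\rho/h\rceil$ pairs at $y$, each of weight $c/m$. Their total weight is at most $\rho$ in absolute value. Whichever points of $\mathcal X$ they use, (2) and (5) show that throughout this stage
$$|a|\ge1/2,\qquad |\hat a\cdot y|\le C\rho,\qquad \|w\|_{C^2}\le C\rho .$$
So Lemma 6(b) applies with $\alpha=O(\rho)$. Its segments lie in $\mathcal X$, because convexity puts the balls of radius $c_0\sqrt\rho$ about $y$ and $0$ inside $\mathcal X$. By (2), each pair satisfies $[k_x-k_{x'}-k_y]\le C\rho$. This stage thus adds $ck_y$ to $w$, with an error $O(\rho^2)$ in $[\cdot]$.

The two stages use $O(1/(hd))$ pairs, all with weights at most $h$ in absolute value. They change $\|r\|^2$ by $O(|\gamma|h/d)$ in total. ∎

### Proof of Lemma 8

**Case 1: $\eta=2$.** Fix any base point. All steps are reflections, so $\|r\|\le1$ throughout. We first make $K_0$ dominant. Write $b=r(0)$, $\zeta=\varepsilon^2/D$ and $m=\lceil D^2/\zeta\rceil$, and repeat the following moves for as long as one applies.

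(i) If $|b|<\kappa\|r\|_\infty/2$, present a maximizer of $|r|$. The new value $b'$ satisfies $|b'|\ge\frac32\kappa\|r\|_\infty\ge3|b|$.

(ii) Suppose that (i) does not apply and $|r(x)-bg(x)|>\zeta|b|$ for some $x$. Divide the segment $[0,x]$ into $m$ equal pieces. The values of $r/g$ at the endpoints $y,y'$ of some piece differ by at least $\zeta|b|/m$. Presenting $y$ and then $y'$ gives
$$\begin{aligned}b'-b={}&2g(y)g(y')\left(\frac{r(y)}{g(y)}-\frac{r(y')}{g(y')}\right)\\&-2\big(r(y)-r(y')\big)\big(g(y)-g(y')\big)-4\big(1-K(y,y')\big)r(y)g(y').\end{aligned}$$
Order $y,y'$ so that the first term has the sign of $b$.

We have $|b|\ge\kappa\delta/2$ either initially or after one move (i). Given this bound, (4) yields $\|r\|_{C^2}\le CD|b|$ whenever (ii) applies. The last two terms above are then $O(D|b|/m^2)$, so move (ii) multiplies $|b|$ by at least $1+\kappa^2\zeta/m$. Thus $|b|$ increases at every move. Since $|b|\le1$, the process ends after $\tilde O(1)$ moves, with $\|r-bK_0\|_\infty\le\zeta|b|$. By (4),
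$$\|r-bK_0\|_{C^2}\le\varepsilon^2|b| .$$

Next we rotate $K_0$ into a dipole. Put $m'=\lceil\varepsilon^{-2}\rceil$ and $\theta=\pi/(4m')$, and choose $x$ with $g(x)=\cos\theta$. Then $|x|=\theta+O(\theta^3)$. The unit vector
$$v=\frac{K_x-\cos\theta\,K_0}{\sin\theta}=\cot\theta\,(\phi_x+k_x)$$
is orthogonal to $K_0$ and within $O(\theta)$ of $\phi_{\hat x}$ in $\mathcal H$. The map $(S_xS_0)^{m'}$ rotates the plane of $K_0$ and $v$ by $\pi/2$ and fixes its orthogonal complement. The component of $r-bK_0$ in this plane has norm $|(r-bK_0)(x)|/\sin\theta=O(\varepsilon^2|b|)$. After applying this map, we therefore have
$$\|r-\phi_a\|_{C^2}\le C\varepsilon^2|a|,\qquad a=\pm b\hat x .\tag{6}$$

Finally, apply Lemma 6(a) with $y=0$, $\alpha=C\varepsilon^2$ and weight $-r(0)$. This makes $r(0)=0$ and changes $r$ by $O(\varepsilon^2|a|)$ in $\mathcal H$. Replacing $a$ by $\nabla r(0)=a+O(\varepsilon^2|a|)$ gives the required form.

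**Case 2: $|\eta-2|\le\beta$.** Let $J=\tilde O(1)$ bound, for all $r_0$, the number of examples used in Case 1 to reach (6). Define $\beta=\varepsilon^2/J^2$.

Let $\bar r_t$ be the trajectory of Case 1 up to (6). Lemma 10, whose proof is independent of this one, applied from time $t$ to the end gives $\|\bar r_t\|_\infty\le CJ|a|$. Present the same inputs to the learner with rate $\eta$. Then
$$r_{t+1}-\bar r_{t+1}=S_{x_t}(r_t-\bar r_t)+(2-\eta)\bar r_t(x_t)K_{x_t},\qquad \|S_{x_t}\|\le1+\beta .$$
The final residuals thus differ by at most $CJ^2\beta|a|=C\varepsilon^2|a|$ in $\mathcal H$. So (6) still holds, and we finish as in Case 1, with $\|r\|\le2$.

**Case 3: $2+\beta<\eta\le\bar\eta$.** There are three stages.

*Amplifying one kernel.* Put $M=\|r_0\|_\infty\in(\delta,1]$. By (4), $\|r_0\|_{C^2}\le DM$. If $|r_0(y_1)|<\kappa M$, present a maximizer of $|r_0|$. In either case we now have $\kappa M\le|r(y_1)|\le CM$. Presenting $y_1$ multiplies $r(y_1)$ by $1-\eta$ and leaves $e=r-r(y_1)K_{y_1}$ unchanged. After $O(\beta^{-1}\log D)$ repetitions,
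$$r=bK_{y_1}+e,\qquad D^2M\le|b|\le CD^2M,\qquad \|e\|_{C^2}\le2DM,\qquad \|e\|\le C .$$

*Creating a zero.* Present $y_2,y_1,y_2,\dots$ and follow the image $v$ of $K_{y_1}$, changing its sign after each step. It stays in the plane of $K_{y_1}$ and $K_{y_2}$. Let $\Theta'<\pi/2$ be the angle between these kernels. Let $\psi$ be the angle from $v$ to the kernel about to be used. Initially $\psi=\Theta'$, and the other kernel lies weakly between $v$ and the one about to be used.

The map $-S_x$ multiplies the component along $K_x$ by $\eta-1$ and reverses the orthogonal component. If $\psi<\pi/2$, it thus moves $v$ to the far side of the kernel just used, at the acute angle $\psi'$ with $\tan\psi=(\eta-1)\tan\psi'$. The same configuration recurs, with $\psi$ replaced by $\Theta'+\psi'$. Moreover,
$$\sin(\psi-\psi')=(1-2/\eta)\sin(\psi+\psi')\le1-2/\bar\eta .$$
So $\psi$ grows at each step by at least $\Theta'-\arcsin(1-2/\bar\eta)$, which is positive by (1). Stop when first $\psi\ge\pi/2$, which takes $O(1)$ steps. The angle to the other kernel is still acute, so $v(y_1)v(y_2)\le0$. Also $1\le\|v\|\le C$ by (3).

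Write $v=\alpha_1K_{y_1}+\alpha_2K_{y_2}$, and let $o\in[y_1,y_2]$ be a zero of $v$. Then $\alpha_1K(y_1,o)=-\alpha_2K(y_2,o)$. This number has modulus at least $\kappa/2$, because $|\alpha_1|+|\alpha_2|\ge1$. Hence
$$|\nabla v(o)|=|\alpha_1|K(y_1,o)\,|y_1-y_2|\ge1/C .$$
Each $S_x$ has norm at most $1+2\bar\eta$ with respect to $\|\cdot\|_{C^2}$. The actual residual therefore satisfies $\pm r/b=v+O(1/D)$ in that norm. By the intermediate value theorem in the direction of $\nabla v(o)$, it has a zero within $O(1/D)$ of $o$. Take this zero as the base point. For some constant $C_1$,
$$r=\phi_{a_0}+w_0,\qquad |a_0|\ge|b|/C,\qquad \|w_0\|_{C^2}\le C_1|a_0|,\qquad \|r\|\le CD^2 .$$

*Amplifying the dipole.* In this stage put $h=\varepsilon^2|\gamma|$, and note that $\beta/\bar\eta\le|\gamma|<1$. Repeatedly apply a pair at $0$ of weight $h|a|$, with $\alpha=2h/\kappa$. As long as $\|w\|_{C^2}\le(C_1+1)|a|$, we have $|w|=O(h^2|a|)$ on $I_0$, so Lemma 6(b) applies. Divided by $|a|$, the equations for the two weights read
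$$h=-\eta\ell+O(h^2),\qquad -h=-\eta(\ell'+h)+O(h^2).$$
Therefore $\ell-\ell'=|\gamma|h+O(h^2)=|\gamma|h\,(1+O(\varepsilon^2))$. By (5), the pair multiplies $|a|$ by a factor between $1+|\gamma|h^2/2$ and $1+2|\gamma|h^2$.

By (2), the pair changes $w$ by $O(h^3|a|)$ in $\mathcal H$. This is at most $C\varepsilon^2$ times the increase of $|a|$. Summing gives $\|w-w_0\|\le C\varepsilon^2|a|$, so the condition on $w$ persists. Stop when first $|a|\ge\varepsilon^{-2}|a_0|$, which takes $\tilde O(1)$ pairs. Then $\|w\|_{C^2}\le C\varepsilon^2|a|$ and $\|r\|\le CD^{10}\le R$. ∎

### Proof of Theorem 9

If $\eta<2-\beta$, Proposition 3 gives at most $\beta^{-2}\gamma\delta^{-2}$ steps, as required. Assume from now on that $\eta\ge2-\beta$.

Let $V$ be the span of the modes of $\mathcal W$ with singular values at least $\tau$, and let $\Pi$ project onto $V$. Since $\sigma\ge\tau$, both $u_+$ and $u_-$ lie in $V$. For $v,p\in\mathcal W$, duality and (4) give
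$$\|\Pi v\|\le|v|_*\le D[v],\qquad \|(I-\Pi)v\|\le D\tau[v],\qquad |\langle p,\Pi v\rangle|\le\|p\|_2|v|_* .\tag{7}$$
The guide satisfies $\|z(s)\|^2=\|z^\circ\|^2+s^2$ and $|z(s)-z(s')|_*\le|s-s'|/\sigma$.

Put $\xi=z(s)-w$ and $q=s/B$, and let $B_0,q_0$ be the initial values of $B,q$. Initially $\xi=0$ and $B_0=|a|$. If $B_0\le\delta/2$, then already $\|r\|_\infty\le\delta$. Otherwise we prove by induction that after $j$ rounds:

- **(I1)** $B\ge\delta/3$ and $B^2+s^2\le R^2(1+\lambda/2)^j$.
- **(I2)** $\arctan q\le\arctan q_0-j\lambda/3$.
- **(I3)** $|\xi|_*\le\varepsilon B$ and $\|(I-\Pi)\xi\|\le jD\tau R$.

These hold for $j=0$.

*Consequences of the invariants.* By (I2), $j\le3\pi/\lambda<10/\lambda$. Thus $B,|s|\le13R$. Since $1/\lambda=\tilde O(1/\delta)$, also $\|(I-\Pi)\xi\|\le\delta^3$.

By (4), the function $z^\circ$, and $su_-$ when $s<0$, have $C^2$ norms at most $13D\sigma R\le CD\varepsilon^2B$. When $s\ge0$, we use $q\le q_0$, the $L^2$ orthogonality of the modes, and Lemma 8 to get
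$$\|su_+\|_{C^2}\le\frac B{B_0}\,D\,\|s_0u_+\|_2\le CD\varepsilon^2B .$$
In both cases $\|z(s)\|_{C^2}\le\varepsilon B$. By (I3) and (7), it follows that $\|w\|_{C^2}\le4\varepsilon B$ and
$$\big||a|^2-B^2\big|=\big|\|z(s)\|^2-\|w\|^2\big|\le2|\langle z(s),\xi\rangle|+\|\xi\|^2\le3\varepsilon^2B^2+CR\delta^3\le4\varepsilon^2B^2 .$$
Hence $\|w\|_{C^2}\le\rho|a|$, so Lemma 7 applies. Also $\|r\|_\infty\le2B$, so the algorithm has succeeded when it stops.

Now suppose $B>\delta/2$, and mark values after the next round with a prime.

*Proof of (I1).* Lemma 7 and the choice of $h$ give $\|r'\|^2=\|r\|^2+\chi B^2$ with $|\chi|\le C\rho\lambda\le\lambda/2$. Therefore
$$B'^2+s'^2=B^2+s^2+\chi B^2,\qquad B'^2=B^2(1+2\lambda q-\lambda^2+\chi).$$
Since $\lambda(1+|q|)\le40\lambda R/\delta\le40\varepsilon^4$, we get $B'=B(1+O(\varepsilon^4))$. This proves (I1).

*Proof of (I2).* Expanding $q'=(q-\lambda)B/B'$ gives
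$$q'=q-\lambda(1+q^2)-\chi q/2+O\big(\lambda^2(1+|q|)^3\big).$$
Here $|\chi q/2|\le\lambda(1+q^2)/8$, and the last term is $O(\varepsilon^4)\lambda(1+q^2)$. Hence
$$\tfrac12\lambda(1+q^2)\le q-q'\le2\lambda(1+q^2)=O(\varepsilon^4)(1+|q|).$$
On $[q',q]$ the derivative of $\arctan$ is thus at least $2/(3(1+q^2))$, and (I2) follows.

*Proof of (I3).* If $|\xi|_*>0$, let
$$p=|\xi|_*^{-1}\sum_{\sigma_k\ge\tau}\sigma_k^{-2}\langle\xi,u_k\rangle u_k\in V .$$
Then $\|p\|_2=1$, so $\|p\|_\infty\ge1$ and $\|p\|_{C^2}\le D$. Since $D\sqrt\rho=O(1/D)$, some $y\in(1-\sqrt\rho)\mathcal X$ has $|p(y)|\ge1/2$. By (2) and (7), $|k_y|_*\le C_2D$ for a constant $C_2\ge1$. Take $c=\operatorname{sign}(p(y))\,|\xi|_*/(2C_2^2D^2)$, which is admissible. Then
$$|\xi-ck_y|_*^2=|\xi|_*^2-2c\,|\xi|_*\frac{p(y)}{g(y)}+c^2|k_y|_*^2\le\Big(1-\frac1{4C_2^2D^2}\Big)|\xi|_*^2 .$$
If $|\xi|_*=0$, the same bound holds with $c=0$. The algorithm's minimizing choice does at least as well. Adding the error in Lemma 7 and the motion of the guide, we obtain
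$$|\xi'|_*\le\Big(1-\frac1{8C_2^2D^2}\Big)\varepsilon B+CD\varepsilon^2B+\varepsilon^2B\le\varepsilon B' ,$$
because $D\varepsilon=D^{-3}$ and $B'=B(1+O(\varepsilon^4))$. Finally, $[w'-w]\le C\rho|a|\le R$ and $z(s')-z(s)\in V$. So (7) gives the second part of (I3).

This completes the induction. There are fewer than $10/\lambda$ rounds, so the loop uses at most
$$\frac{10}\lambda\cdot\frac C{h\rho^2}=O\Big(\frac1{\lambda\rho^6}+\frac{|\gamma|}{\lambda^2\rho^5}\Big)=\tilde O\Big(\frac1\delta+\frac{|\gamma|}{\delta^2}\Big)$$
examples. Lemma 8 adds $\tilde O(1)$ more. ∎

### Proof of Lemma 10

We first prove both bounds for $\eta\le2$ with $M=\|r_0\|_\infty$. In this range $\|S_x\|\le1$, and
$$r_{t+1}-r_0=S_{x_t}(r_t-r_0)-\eta\,r_0(x_t)K_{x_t}.$$
This gives the first bound. The second is trivial when $\gamma=0$. For $\gamma>0$, put $c_t=\eta r_t(x_t)$, so that $r_0-r_T=\sum_tc_tK_{x_t}$. By (3),
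$$\|r_0-r_T\|^2=2\langle r_0-r_T,r_0\rangle-\big(\|r_0\|^2-\|r_T\|^2\big)=\sum_{t<T}\big(2c_tr_0(x_t)-\gamma c_t^2\big)\le\frac{TM^2}\gamma .$$

For $\eta\ge2$, the inverse of $S_x$ is the update at $x$ with rate $\eta'=\eta/(\eta-1)\in(1,2]$. This rate satisfies $(2-\eta')/\eta'=|\gamma|$. Apply the bounds just proved to the reversed sequence $r_T,\dots,r_0$. ∎

### Proof of Theorem 11

(a) If $\|r_T\|_\infty\le\delta$, then $\|r_0-r_T\|\ge\|r_0\|_\infty-\delta\ge\|r_0\|_\infty/2$. Apply Lemma 10 with $M\le\delta$.

(b) For $\eta\ge2$, take $r_0=K_x$ in (a). For $\eta<2$, Lemma 5 provides a mode $u$ of $\mathcal H$ whose singular value satisfies $\sigma\ge2\delta$ and $\sigma=\tilde O(\delta)$. By (4), $\|u\|_\infty=\tilde O(\delta)$. Take $r_0=u$. If $\|r_T\|_\infty\le\delta$, then
$$\sigma|\langle r_T,u\rangle|\le\|r_T\|_2\le\delta .$$
Hence $\|r_0-r_T\|\ge1-|\langle r_T,u\rangle|\ge1/2$. Apply Lemma 10 with $M=\tilde O(\delta)$. ∎

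### Proof of Theorem 12

We use angles between lines in $\mathcal H$, which satisfy the triangle inequality. Any two kernels make an angle at most $\Theta=\arccos\kappa$. Put $\vartheta=\pi/4+\Theta/2\in(\Theta,\pi/2)$. The hypothesis on $\eta$ says that
$$\eta-1\ge\frac{1+\sin\Theta}{1-\sin\Theta}=\tan^2\vartheta .$$

We claim that $r_t$ makes an angle at most $\vartheta$ with every kernel. This holds for $r_0=K_x$. A step at $x_t$ divides the tangent of the angle with $K_{x_t}$ by $\eta-1$. The new tangent is at most $\cot\vartheta$, so the new angle with $K_{x_t}$ is at most $\pi/4-\Theta/2$. The angle with any other kernel is then at most $\pi/4+\Theta/2$, which proves the claim.

Since $\cos^2\vartheta\ge1/\eta$, identity (3) gives
$$\|r_{t+1}\|^2\ge\big(1+\eta(\eta-2)\cos^2\vartheta\big)\|r_t\|^2\ge(\eta-1)\|r_t\|^2 .$$
Each $r_t$ is within an angle $\pi/4$ of some kernel. Therefore $\|r_t\|_\infty\ge\|r_t\|/\sqrt2\ge(\eta-1)^{t/2}/\sqrt2$. ∎
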